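# Limits of universality in the maximum-average submatrix problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the small-size theory of the maximum-average submatrix problem survives when the Gaussian entries are replaced by other i.i.d. entries. We work with principal $k\times k$ submatrices of a symmetric $N\times N$ matrix. For $\log N\lesssim k\le N^{o(1)}$, we prove that all laws with finite exponential moments and no atom at the top of their support share one equilibrium phase diagram. Its frozen phase begins when half of the entropy has been spent and ends when all of it has. We then construct bounded laws, with $k\asymp\log N$, that put the algorithmic threshold at *any* prescribed point inside this phase. A greedy algorithm reaches that point, online algorithms cannot pass it, and algorithms of degree $o(\log^2N)$ fail beyond a prescribed small margin. Finally, for $1\ll k\ll N$ and $\alpha\ge2$, the maximum has its Gaussian value for all standardized laws with a finite $\alpha$-th moment if and only if $N^2=O\big(k\,(k\log(N/k))^{\alpha/2}\big)$. In particular, a finite variance is never enough in this regime.

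---

The maximum-average submatrix (MAS) problem asks for the $k\times k$ submatrix of a random matrix whose entries have the largest mean. Erba, Krzakala, Pérez and Zdeborová [1] computed its Gaussian phase diagram with the replica method. When $k\ll N$, and averages are measured in units of $\sqrt{\log(N/k)/k}$, they find a frozen one-step replica symmetry breaking (1-RSB) phase between $\sqrt2$ and the maximum $2$. They point out that a greedy algorithm reaches $4\sqrt2/3$, well inside this phase. They close by remarking that their techniques extend to all i.i.d. entries with two finite moments.

We determine how far both observations extend. The first suggests that some feature of the equilibrium measure might decide how deep into a frozen phase an algorithm can go. We show that the entropy, the complexity and the Franz–Parisi entropy of a level set cannot decide it. They can all be held fixed while the algorithmic threshold sweeps the whole frozen phase (Theorems 1–3).

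The second observation agrees, at fixed $k/N$, with what is known for the Sherrington–Kirkpatrick model [2]. We show that it fails along every sequence $1\ll k\ll N$, and we find the exact trade-off between moments and size that replaces it (Theorem 4).

Let us recall what has been proved so far. For Gaussian entries, Bhamidi, Dey and Nobel [3] found the maximum when $k=N^{o(1)}$. Gamarnik and Li [4] analysed the Incremental Greedy Procedure (IGP), and Bhamidi, Gamarnik and Gong [5] showed that it is optimal among online algorithms. A later replica study looked for a Franz–Parisi signature of the IGP threshold and found none [6].

For other entries, El Cheairi and Gamarnik [7] proved universality of the maximum for sub-Gaussian laws and $k=N^\gamma$. For Bernoulli entries and $k\asymp\log N$, the maximum was located in [8] and the greedy value was computed in [9]. Formula (3) below extends the computations of [4, 9]. We know of no earlier family with a fixed phase diagram and an arbitrary algorithmic threshold, and of no earlier sharp moment condition.

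## I. The model

Let $J$ be a symmetric $N\times N$ matrix whose entries $J_e$, indexed by pairs $e$, are i.i.d. with law $\mu$. A submatrix is a set $S$ of $k$ indices. Put

$$H(S)=\sum_{e\subset S}J_e,\qquad K=\binom k2,\qquad A(S)=\frac{H(S)}K,\qquad m=\frac kN,\qquad L=\log\frac1m .$$

Throughout, $k\to\infty$ and $m\to0$, so there are $e^{(1+o(1))kL}$ submatrices. We write w.h.p. for "with probability tending to one".

Call $\mu$ *regular* if $\Lambda(\theta)=\log\mathbb Ee^{\theta J_e}$ is finite for all $\theta$ and $\mu$ has no atom at the top of its support. The rate function $I(x)=\sup_\theta(\theta x-\Lambda(\theta))$ is then strictly convex. It increases from $0$ to $\infty$ between the mean and the top of the support, and $I^{-1}$ denotes its inverse there.

To compare different laws, we label an average by the fraction $s$ of the entropy that it costs. Define $x_s$ and $\theta_s$ by

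$$K\,I(x_s)=s\,kL,\qquad \Lambda'(\theta_s)=x_s. \tag{1}$$

The level set is $\mathcal L_s=\{S:A(S)\ge x_s\}$, and the Gibbs measure is $p_s(S)\propto e^{\theta_sH(S)}$. For Gaussian entries $x_s\sim2\sqrt{sL/k}$. The thresholds $\sqrt2$, $4\sqrt2/3$ and $2$ therefore become $s=1/2$, $8/9$ and $1$.

## II. The phase diagram

Set

$$\phi_s(q)=(1-q)\big(1-s(1+q)\big). \tag{2}$$

**Theorem 1.** *Let $\mu$ be regular, $k=N^{o(1)}$ and $\liminf k/\log N>0$. If $s>1$, then $\mathcal L_s$ is empty w.h.p. If $0<s<1$, draw $S$ from $p_s$ and fix $\eta>0$. Then w.h.p.:*

*(a) $|\mathcal L_s|=e^{(1-s+o(1))kL}$, $\ p_s(S)=e^{-(1-s+o(1))kL}$, and $\theta_s(H(S)-Kx_s)=o(kL)$.*

*(b) For each fixed $q\in[0,1)$ with $\phi_s(q)>0$, the number of $T\in\mathcal L_s$ with $|T\cap S|=\lfloor qk\rfloor$ is $e^{(\phi_s(q)+o(1))kL}$.*

*(c) Simultaneously for all $q\in\{0,1/k,\dots,1-1/k\}$,*

$$\sum_{T:\,|T\cap S|=qk}p_s(T)\le p_s(S)\,e^{(\phi_s(q)+\eta(1-q))kL}.$$

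All proofs are in the Supplemental Materials. The law $\mu$ does not appear in the exponents, and we obtain the three phases predicted in [1].

*Replica symmetric phase —* For $s<1/2$, the Franz–Parisi entropy $\phi_s$ is positive on $[0,1)$. A typical submatrix has exponentially many companions at every overlap.

*Frozen 1-RSB phase —* For $1/2<s<1$, $\phi_s$ is negative on $(1/s-1,1)$. By (c), $S$ alone carries all but $o(1)$ of the Gibbs mass at overlap above $1/s-1+\varepsilon$. A typical pure state is thus a single submatrix behind an extensive barrier, and the complexity is $1-s$.

*UNSAT phase —* For $s>1$ the level set is empty.

## III. The algorithmic threshold

IGP splits the indices into $k$ blocks of size $\lfloor N/k\rfloor$. From each block in turn it takes the index with the largest *field*, meaning the sum of its entries towards the indices already chosen.

An algorithm is *online* if the indices arrive in batches, it sees only the entries among those that have arrived, and it irrevocably accepts at most one index from each batch. Its computing power is unlimited. IGP is online.

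We also use an out-of-equilibrium notion, modelled on the distinction between typical solutions being frozen and all solutions being frozen [10]. Call $S$ *unfrozen* if it can be ordered so that each index has at least $k^2$ substitutes whose field towards its predecessors is at least as large.

**Theorem 2.** *Let $\mu$ be regular and bounded, and let $k/\log N\to\kappa\in(0,\infty)$. Put*

$$x_{\rm alg}=\int_0^12t\,I^{-1}\!\Big(\frac1{\kappa t}\Big)dt,\qquad s_{\rm alg}=\frac\kappa2\,I(x_{\rm alg}). \tag{3}$$

*Then $1/2<s_{\rm alg}<1$, and w.h.p.:*

*(a) IGP returns an average $x_{\rm alg}+o(1)$.*

*(b) Any given online algorithm returns an average of at most $x_{\rm alg}+o(1)$.*

*(c) The largest average of an unfrozen submatrix is $x_{\rm alg}+o(1)$.*

Thus the greedy algorithm always enters the frozen phase. The next theorem shows that nothing more can be said in general, and that the obstruction is not peculiar to online algorithms.

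An *algorithm of degree $D$* is a map $J\mapsto f(J)\in\mathbb R^N$ with $\mathbb E\|f\|^2=O(k)$, each of whose coordinates is a sum of functions of at most $D$ entries. This includes polynomials of degree $D$. As in [11], we say that it *$\delta$-finds* $S$ if $f_i\ge1$ on $S$ and $f_i\le1/2$ off $S$, with at most $\delta k$ exceptions.

Let $\mu_r$ be the law on $[0,1]$ with density proportional to $e^{-ry}$. It is regular, so Theorem 1 applies to it.

**Theorem 3.** *For every $s_*\in(1/2,1)$ and $\varepsilon>0$ there are $r,\kappa,\delta>0$ such that, for entries of law $\mu_r$ and $k\sim\kappa\log N$:*

*(a) $s_{\rm alg}=s_*$.*

*(b) Every algorithm of degree $o(\log^2N)$ $\delta$-finds an element of $\mathcal L_{s_*+\varepsilon}$ with probability $o(1)$.*

For $s_*$ near $1$, almost the entire frozen phase is solvable in polynomial time. For $s_*$ near $1/2$, almost all of it defeats both classes of algorithms. The two models agree in every exponent of Theorem 1.

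## IV. Heavy tails

We now allow any $1\ll k\ll N$, and take $\mu$ with mean $0$ and variance $1$. For $\alpha\ge2$ put

$$a_{\max}=\frac{\max_SA(S)}{\sqrt{L/k}},\qquad \lambda_N=\frac{N^2}{k\,(kL)^{\alpha/2}} .$$

**Theorem 4.** *(a) Fix $\alpha\ge2$ and the sequence $k$. Then $a_{\max}\to2$ in probability for every such $\mu$ with a finite $\alpha$-th absolute moment if and only if $\lambda_N$ is bounded. If $\lambda_N$ is unbounded, one such law has $a_{\max}\to\infty$ along a subsequence.*

*(b) Suppose that $\mathbb P(J_e>t)\sim t^{-\alpha}$ with $\alpha>2$, and that $\lambda_N\to\lambda\in[0,\infty]$. Then, in probability,*

$$a_{\max}\to\max_{0\le q\le1}\Big[\frac{\alpha}{\alpha-1}\,\lambda^{1/\alpha}q^{1-1/\alpha}+2(1-q)\sqrt{1+q}\Big], \tag{4}$$

*where the limit is $\infty$ if $\lambda=\infty$.*

The critical size is $N^{4/(\alpha+2)}$, up to logarithms. For $\alpha=2$ we have $\lambda_N=1/(m^2L)\to\infty$, however slowly $m$ tends to zero.

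In (4), a fraction $q$ of the indices is pinned to the largest entries of the matrix, and the rest is optimized around them. The bracket is concave, and its derivative at $q=1$ is $\lambda^{1/\alpha}-2\sqrt2$. Hence for $8^{\alpha/2}\le\lambda<\infty$ it is asymptotically optimal to cover the $\lfloor k/2\rfloor$ largest entries.

## V. Conclusions

For regular laws and $\log N\lesssim k\le N^{o(1)}$, the phase diagram of [1] is universal once averages are measured by their entropy cost. The position of the algorithmic threshold in that diagram is not: at $k\asymp\log N$ it takes every value in $(1/2,1)$. For bounded regular laws at these sizes, the online threshold is the level at which the last unfrozen submatrices disappear.

Three limitations should be stated. We treat only principal submatrices. Theorem 1 does not cover Franz–Parisi potentials between two different levels. The threshold is sharp within the online class, whereas for low-degree algorithms we prove only the impossibility half.

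## References

[1] V. Erba, F. Krzakala, R. Pérez, L. Zdeborová, *Statistical mechanics of the maximum-average submatrix problem*, arXiv:2303.05237.

[2] S. Chatterjee, *A simple invariance theorem* (2005).

[3] S. Bhamidi, P. Dey, A. Nobel, *Energy landscape for large average submatrix detection problems in Gaussian random matrices*, arXiv:1211.2284.

[4] D. Gamarnik, Q. Li, *Finding a large submatrix of a Gaussian random matrix*, arXiv:1602.08529.

[5] S. Bhamidi, D. Gamarnik, S. Gong, *Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms* (2025).

[6] V. Erba, N. M. Kupferschmid, R. Pérez Ortiz, L. Zdeborová, *The maximum-average subtensor problem: equilibrium and out-of-equilibrium properties*, arXiv:2506.15400.

[7] H. El Cheairi, D. Gamarnik, *Densest subgraphs of a dense Erdős–Rényi graph. Asymptotics, landscape and universality*, arXiv:2212.03925.

[8] P. Balister, B. Bollobás, J. Sahasrabudhe, A. Veremyev, *Dense subgraphs in random graphs*, arXiv:1803.10349.

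[9] A. Das Sarma, A. Deshpande, R. Kannan, *Finding dense subgraphs in $G(n,1/2)$* (2009).

[10] L. Zdeborová, F. Krzakala, *Phase transitions in the coloring of random graphs*, Phys. Rev. E 76, 031131 (2007).

[11] A. Wein, *Optimal low-degree hardness of maximum independent set*, Math. Stat. Learn. (2022).

[12] B. Huang, M. Sellke, *Strong low degree hardness for stable local optima in spin glasses* (2025).

[13] D. Achlioptas, A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS (2008).

[14] A. Frieze, *On the independence number of random graphs*, Discrete Math. 81 (1990).

[15] M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS 81 (1995).

---

# Supplemental Materials

For a set $F$ of pairs, write $H(F)=\sum_{e\in F}J_e$. The symbols $o_P$ and $O_P$ denote bounds in probability.

## I. The equilibrium phase diagram

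We use a truncated second moment and the planting method [13].

*The tilted law —* Fix $s>0$, let $\theta=\theta_s$, and put $\ell(F)=\theta H(F)-|F|\Lambda(\theta)$. Then $\mathbb Ee^{\ell(F)}=1$. Let $\mathbb P_\theta$ be the law under which the entries in question have density $e^{\theta y-\Lambda(\theta)}$ with respect to $\mu$. By (1),

$$\mathbb E_\theta\ell(F)=\frac{2sL|F|}{k-1}.$$

Under the hypotheses of Theorem 1, $\theta$ is bounded and $\Lambda''$ is bounded above and below on $[0,2\theta]$. Hence $\theta^2\asymp L/k$, and

$$\log\mathbb E_\theta e^{z(\ell(F)-\mathbb E_\theta\ell(F))}\le Cz^2|F|L/k\qquad(|z|\le1).$$

By Chernoff's bound, for each $\eta>0$ there is $c_\eta>0$ such that

$$\mathbb P_\theta\big(|\ell(F)-\mathbb E_\theta\ell(F)|>\eta wL\big)\le2e^{-c_\eta wL}\quad\text{whenever }|F|\le wk. \tag{S1}$$

The same reasoning gives (S1) when $k/L\to\infty$, for any sequence of uniformly bounded laws with variance bounded away from zero.

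*Extensions of a pinned set —* Fix $q\in[0,1)$ and $\eta>0$ with $s(1+q)<1-3\eta$. Let $P$ and $V$ be disjoint index sets with $|P|=\lfloor qk\rfloor$ and $|V|\ge N/2$, and put $d=k-|P|$. For $W\subset V$, let $F(W)$ be the set of pairs inside $P\cup W$ but not inside $P$.

Fix $\zeta\ge0$. Call a $d$-subset $W\subset V$ *good* if

$$|\ell(F(W))-\mathbb E_\theta\ell(F(W))|\le\eta kL$$

and

$$\ell(F(W'))\le(1-\eta)|W'|L+\zeta kL\quad\text{for all }W'\subset W .$$

Here $\mathbb E_\theta\ell(F(W))=(s(1-q^2)+o(1))kL$. Let $Y$ be the average of $e^{\ell(F(W))}\mathbf 1\{W\text{ good}\}$ over all $d$-subsets of $V$.

**Proposition S1.** *Assume (S1), and assume that $\zeta>0$ or $k=N^{o(1)}$. Then $\mathbb EY\to1$ and $\mathbb EY^2\le e^{\zeta kL}(1+2m^\eta)^k$. In particular, $Y\to1$ in mean square if $\zeta=0$ and $k=N^{o(1)}$.*

*Proof.* We have $\mathbb EY=\mathbb P_\theta(W\text{ good})$. The first condition holds w.h.p. by (S1).

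If $|W'|=w\le d$, then $|F(W')|\le w(2k-d-1)/2$, so $\mathbb E_\theta\ell(F(W'))\le(1-2\eta)wL$ for large $N$. When $k=N^{o(1)}$, the second condition therefore fails with probability at most $\sum_{w\ge1}2k^we^{-c_\eta wL}\to0$. When $\zeta>0$, it fails with probability at most $2^{k+1}e^{-c_\zeta kL}\to0$.

Let $W,\tilde W$ share $w$ indices. Then $F(W)\cap F(\tilde W)=F(W\cap\tilde W)$. Integrating out the entries outside $F(W)$ gives

$$\mathbb E\big[e^{\ell(F(W))+\ell(F(\tilde W))};W\text{ good}\big]=\mathbb E\big[e^{\ell(F(W))+\ell(F(W\cap\tilde W))};W\text{ good}\big]\le e^{(1-\eta)wL+\zeta kL}.$$

The fraction of pairs $(W,\tilde W)$ sharing $w$ indices is at most $\binom kw(2m)^w$. Summing over $w$ proves the claim. ∎

**Proof of Theorem 1.** A set $T$ lies in $\mathcal L_s$ exactly when $\ell(T)\ge skL$. Hence $\mathbb E|\mathcal L_s|\le\binom Nke^{-skL}$. This settles the case $s>1$ and the upper bound on $|\mathcal L_s|$. From now on $s<1$.

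*Planting.* In the planted model, $S$ is uniform and the entries inside $S$ are tilted. Its density with respect to the pair $(J,S)$ of the theorem is

$$\bar Z=\binom Nk^{-1}\sum_Te^{\ell(T)} .$$

Apply Proposition S1 with $q=\zeta=0$ and $V$ the set of all indices. Since $\bar Z\ge Y$ and $\mathbb E\bar Z=1$, we get $\mathbb E|\bar Z-1|\to0$. So it suffices to work in the planted model.

There, (S1) gives $\ell(S)=(s+o_P(1))kL$. As $p_s(S)=e^{\ell(S)}/\big(\binom Nk\bar Z\big)$, the last two claims of (a) follow.

*Upper bounds.* Let $T$ arise from $S$ by exchanging $d=(1-q)k\ge1$ indices. Write $F_-$ for the pairs lost and $F_+$ for the pairs gained. Then $p_s(T)/p_s(S)=e^{\ell(F_+)-\ell(F_-)}$.

The set $F_-$ consists of $d(2k-d-1)/2$ tilted entries, and there are at most $k^d$ choices for it. By (S1), w.h.p.

$$\ell(F_-)\ge\big(s(1+q)-\eta/2\big)dL$$

for all $d$ and all choices.

The entries of $F_+$ are untilted, so $\mathbb E\sum_Te^{\ell(F_+)}\le(kN)^d=e^{(1+o(1))dL}$. By Markov's inequality, w.h.p. this sum is at most $e^{(1+\eta/2)dL}$ for all $d\ge1$. Together these bounds give (c).

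Each $T\in\mathcal L_s$ has $p_s(T)\ge p_s(S)e^{-o_P(kL)}$. So (c) also gives the upper bound in (b).

*Lower bounds.* Fix $P\subset S$ of size $\lfloor qk\rfloor$, and let $V$ be the complement of $S$. Choose $s'>s$ with $s'(1+q)<1$. Apply Proposition S1 at level $s'$, with $\zeta=0$ and a small $\eta<(s'-s)(1-q^2)/2$. W.h.p. $Y\ge1/2$, so the number of good sets $W$ is at least

$$\tfrac12\binom{|V|}d\,e^{-(s'(1-q^2)+\eta+o(1))kL}=e^{(\phi_{s'}(q)-\eta-o(1))kL}.$$

By convexity, $\theta_{s'}(x_{s'}-x_s)\ge I(x_{s'})-I(x_s)$. Hence every good $W$ satisfies, for large $N$,

$$\theta_{s'}\big(H(F(W))-|F(W)|x_s\big)\ge\eta kL .$$

Also $\theta_{s'}\big(H(P)-\binom{|P|}2x_s\big)=o_P(kL)$, by (S1) and $\theta_{s'}\asymp\theta_s$. So w.h.p. $P\cup W\in\mathcal L_s$ for every good $W$. Letting $s'\downarrow s$ proves (b). The case $q=0$ gives the lower bound on $|\mathcal L_s|$. ∎

## II. Greedy, online and unfrozen submatrices

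**Proof of Theorem 2.** The function $I^{-1}$ is increasing and strictly concave, and $\int_0^12t\,(\kappa t)^{-1}dt=2/\kappa$. By monotonicity and Jensen's inequality,

$$I^{-1}(1/\kappa)<x_{\rm alg}<I^{-1}(2/\kappa),$$

that is, $1/2<s_{\rm alg}<1$.

Fix a small $\eta>0$ and put $y_j^\pm=I^{-1}\big((1\pm\eta)\log N/j\big)$. Since $I^{-1}$ is bounded and continuous, $K^{-1}\sum_{1\le j<k}jy_j^\pm$ tends to $x_{\rm alg}$ as $N\to\infty$ and then $\eta\to0$. By Chernoff's bound, a sum of $j$ independent entries exceeds $jy_j^+$ with probability at most $N^{-1-\eta}$.

*Online algorithms.* When an index arrives, its entries towards the $j$ indices already accepted are independent of the past. By a union bound over the $N$ indices, w.h.p. none arrives with a field above the current value of $jy_j^+$. The sum of the fields of the accepted indices is $H(S)$. This proves (b) and the upper bound in (a).

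*Unfrozen submatrices.* Consider the event that some set of size $j<k$ has $k^2$ outside indices with field above $jy_j^+$. Its probability is at most $N^kN^{-\eta k^2}\to0$. Off this event, each index of an unfrozen submatrix has field at most $jy_j^+$ towards its $j$ predecessors. This gives the upper bound in (c).

*Lower bounds.* For $\eta k\le j<k$, the values $y_j^-$ stay in a compact interval strictly between the mean and the top of the support. By Cramér's theorem, a fresh index has field at least $jy_j^-$ with probability $N^{-1+\eta-o(1)}$, uniformly in $j$.

Each block has $N^{1-o(1)}$ indices, whose fields are independent given the past. So w.h.p. every one of these steps offers more than $k^2$ such indices. The first $\eta k$ steps change the average by $O(\eta^2)$. This proves (a).

The same bound holds if we take the index of rank $k^2+1$ in each block. That output is unfrozen, which proves (c). ∎

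## III. Placing the threshold

For the law $\mu_r$ we have $\Lambda(r)=\log\big(r/(1-e^{-r})\big)$, and the density is $e^{\Lambda(r)-ry}$. For $c>1$ define

$$x_*(c)=\frac2c-\frac1{c^2}<1,\qquad \omega_r=\frac{\Lambda(r)+\log2}r .$$

Note that $\omega_r\to0$ as $r\to\infty$.

The next proof uses the ladder form of the overlap gap property due to Wein [11], and the chaining of success probabilities due to Huang and Sellke [12]. The laws $\mu_r$ are chosen so that the ladder bound meets the greedy value, through identity (S3).

**Proposition S2.** *Let the entries have law $\mu_r$, and let $k\sim(c/r)\log N$ with $c>1$. Let $x=x_*(c)+\omega_r+\gamma$ with $0<\gamma<1$, and put $\delta=\sqrt\gamma/5$. An algorithm of degree $D=o(\log^2N)$ $\delta$-finds a submatrix of average at least $x$ with probability $o(1)$.*

*Proof.* Suppose that along a subsequence it succeeds with probability at least $p>0$. We may assume that $D\ge1$ and that $\mathbb E\|f\|^2\le Ck$ with $C\ge1$. Put $\rho=p^2\delta/(4CD)$.

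Let $J^0,J^1,\dots$ be the stationary chain that resamples each entry independently with probability $\rho$ at each step. Put $R=\lceil8/\gamma\rceil+1$ and $n_1=\lceil r/\rho\rceil$. Let $n$ be a power of two in $[Rn_1,2Rn_1]$. Then $n=O(D)=o(kL)$.

*Step 1: a continuous path of solutions is not too unlikely.* The Efron–Stein decomposition gives

$$\mathbb E\|f(J^0)-f(J^1)\|^2\le2\rho D\,\mathbb E\|f\|^2\le p^2\delta k/2 .$$

The transition operator is positive semidefinite, so the algorithm succeeds on both $J^0$ and $J^1$ with probability at least $p^2$.

Call a step *smooth* if the algorithm succeeds at both ends and $\|f(J^t)-f(J^{t+1})\|^2\le\delta k$. Let $\pi_j$ be the probability that the first $j$ steps are all smooth. By Markov's inequality, $\pi_1\ge p^2/2$. Conditioning on the middle matrix, reversibility and Cauchy–Schwarz give $\pi_{2j}\ge\pi_j^2$. Hence

$$\pi_n\ge(p^2/2)^n=e^{-o(kL)} . \tag{S2}$$

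Let $S^t$ be a solution found at time $t$, selected by a fixed rule. Across a smooth step, each non-exceptional index of $S^t\triangle S^{t+1}$ moves its coordinate of $f$ by at least $1/2$. So $|S^t\triangle S^{t+1}|\le6\delta k$, and at most $3\delta k$ indices are exchanged.

*Step 2: ladders are unlikely.* A *ladder* is a sequence $S_1,\dots,S_R$ with two properties:

- each $S_i$ has average at least $x$ in one of $J^0,\dots,J^n$;
- with $U_i=S_1\cup\dots\cup S_i$, the overlap $q_i=|S_i\cap U_{i-1}|/k$ lies in $[1/c-3\delta,1/c]$ for all $i\ge2$.

Let $F_i$ be the set of pairs of $S_i$ that are not inside $U_{i-1}$. These sets are disjoint, so their entries are independent, whichever matrices they are read from.

Entries are at most $1$, so a ladder has $H(F_i)\ge(x-q_i^2)K$. By Chernoff's bound with parameter $r$, this has probability at most $e^{-rK(x-q_i^2-\omega_r)}$. Here $rK=(c/2+o(1))kL$.

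Given $U_{i-1}$ and $q_i$, there are at most $2^{Rk}N^{(1-q_i)k}$ choices of $S_i$. The exponent of rung $i$, in units of $kL$, is thus at most $o(1)$ plus

$$(1-q_i)-\frac c2\big(x_*(c)+\gamma-q_i^2\big)=\frac c2\Big[\Big(q_i-\frac1c\Big)^2-\gamma\Big]\le-\frac\gamma4 . \tag{S3}$$

The choice of $S_1$ contributes $1+o(1)$. The choices of the times and of the $q_i$ contribute $o(1)$. Since $(R-1)\gamma/4\ge2$, a ladder exists with probability at most $e^{-(1-o(1))kL}$.

*Step 3: solutions move away.* Let $\tau$ be a stopping time, and let $U$ be a set of at most $Rk$ indices known at time $\tau$. An entry escapes resampling for $n_1$ steps with probability at most $e^{-r}$. Hence, given the past, the entries of $J^{\tau+n_1}$ are independent and satisfy

$$\mathbb Ee^{rJ_e}\le e^{\Lambda(r)}+1\le e^{r\omega_r}.$$

At most $2^{Rk}N^{(1-1/c)k}$ submatrices have more than $k/c$ indices in $U$. The probability that one of them has average at least $x$ at time $\tau+n_1$ is therefore at most

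$$\exp\Big[\Big(1-\frac1c-\frac c2x_*(c)+o(1)\Big)kL\Big]=e^{-(1/(2c)-o(1))kL}.$$

*Step 4: conclusion.* Put $S_1=S^0$. Having chosen $S_1,\dots,S_{i-1}$, let $S_i$ be the next solution along the chain with at most $k/c$ indices in $U_{i-1}$.

Suppose that all $n$ steps are smooth, and that the event of Step 3 occurs at none of these $R-1$ stages. Then each $S_i$ appears within $n_1$ steps of the previous one. By Step 1 it has $q_i\ge1/c-3\delta$, so we have built a ladder. Therefore

$$\pi_n\le e^{-(1-o(1))kL}+Re^{-(1/(2c)-o(1))kL},$$

which contradicts (S2). ∎

**Proof of Theorem 3.** For $0<x<1$, the rate function $I_r$ of $\mu_r$ satisfies

$$rx-\Lambda(r)\le I_r(x)\le rx-\Lambda(r)-\log\big(2\min(x,1-x)\big).$$

The lower bound is the choice $\theta=r$. The upper bound is the relative entropy, with respect to $\mu_r$, of the uniform law on the largest subinterval of $[0,1]$ centred at $x$.

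Hence, as $r\to\infty$, $I_r(x)/r\to x$ locally uniformly on $(0,1)$, and $I_r^{-1}(rz)\to\min(z,1)$ for $z>0$. With $\kappa=c/r$ and $c>1$ fixed, (3) gives

$$x_{\rm alg}\to\int_0^12t\min\Big(1,\frac1{ct}\Big)dt=x_*(c),\qquad s_{\rm alg}\to1-\frac1{2c}. \tag{S4}$$

Define $c_*>1$ by $s_*=1-1/(2c_*)$, so that $x_*(c_*)=2s_*/c_*<1$. By continuity there are $1<c_-<c_*<c_+$ and $\gamma>0$ such that

$$\min\big(1,\,2(s_*+\varepsilon)/c_+\big)>x_*(c)+3\gamma\qquad\text{for all }c\in[c_-,c_+].$$

Take $r$ large. The value $s_{\rm alg}$ is continuous in $c$, so (S4) and the intermediate value theorem give $c\in(c_-,c_+)$ with $s_{\rm alg}=s_*$. This proves (a).

For large $r$ we also have $\omega_r<\gamma$ and

$$\lim_{N\to\infty}x_{s_*+\varepsilon}\ge I_r^{-1}\big(2r(s_*+\varepsilon)/c_+\big)>x_*(c)+2\gamma .$$

Proposition S2 now gives (b). ∎

## IV. Heavy-tailed entries

In this section $\mu$ has mean $0$ and variance $1$, and $B=\sqrt{kL}$. Thus

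$$a_{\max}=(2+o(1))\,\frac{\max_SH(S)}{kB}.$$

For large $t$, the law $\mu$ conditioned on $J_e\le t$ has bounded variance and mean in $[-2/t,0]$. If $t\ge\varepsilon B$, this mean contributes $O(k^2/B)=o(kB)$ to any submatrix.

**Proposition S3.** *Let $k/L\to\infty$, and fix $q\in[0,1)$ and $\varepsilon>0$. Let the entries have law $\mu$, or $\mu$ conditioned on $J_e\le\varepsilon B$. For a given set $P$ of size $\lfloor qk\rfloor$,*

$$\max_{S\supset P}H(S)\ge\big((1-q)\sqrt{1+q}-o_P(1)\big)kB .$$

*Proof.* By the remark above we may centre the entries. Then $H(P)=O_P(k)$, so it suffices to bound $M=\max_WH(F(W))$ from below.

First suppose that the entries are uniformly bounded, with variance tending to $v>0$. Then $x_s\sim2\sqrt{vsL/k}$ and $\theta_s\asymp L/B$. Fix $s<1/(1+q)$. By Proposition S1, for every $\zeta>0$ and large $N$,

$$\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-2\zeta kL}.$$

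On this event $M\ge\big((1-q^2)\sqrt{vs}-O(\eta)\big)kB$.

We amplify this bound by Frieze's method [14]. Talagrand's inequality [15] says that a convex $1$-Lipschitz function of independent, uniformly bounded variables is farther than $u$ from its median with probability at most $4e^{-cu^2}$. The function $M$ is convex and $\sqrt K$-Lipschitz. So it is within $\eta kB$ of its median except with probability $4e^{-c\eta^2kL}$.

Taking $2\zeta<c\eta^2$ shows that the lower bound on $M$ holds w.h.p., with a larger $O(\eta)$ term. Letting $\eta\to0$ and $s\uparrow1/(1+q)$ gives the claim with an extra factor $\sqrt v$.

In general, partition $\mathbb R$ into finitely many intervals of positive $\mu$-mass. Let $\tilde J_e$ be the conditional mean of $J_e$ given its interval. These variables are uniformly bounded, and a suitable partition makes their limiting variance $v$ as close to $1$ as we wish.

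Choose the best $W$ for $\tilde J$. Given $\tilde J$, the differences $J_e-\tilde J_e$ are independent and centred, with bounded variances. Their sum over $F(W)$ is therefore $O_P(k)=o_P(kB)$. ∎

**Proposition S4.** *Suppose that $\mathbb P(J_e>t)=O(t^{-\alpha})$ with $\alpha>2$, and that $\lambda_N$ is bounded. Put $\theta=bL/B$. Uniformly for $b$ in compact subsets of $(0,2]$,*

$$\log\mathbb Ee^{\theta\min(J_e,B)}\le(1+o(1))\,\theta^2/2 .$$

*Proof.* Since $\lambda_N$ is bounded, $k$ is at least a fixed power of $N$. So $k/L\to\infty$ and $\theta\to0$.

On $\{\theta J_e\le1\}$ use $e^z\le1+z+z^2e^{\max(z,0)}/2$. The linear term has nonpositive mean. By dominated convergence, this event contributes at most $1+(1+o(1))\theta^2/2$.

As $\theta B\le2L$, the remaining contribution is at most

$$e\,\mathbb P(\theta J_e>1)+\int_1^{2L}e^y\,\mathbb P(\theta J_e>y)\,dy\le C\theta^\alpha\big(1+e^{2L}L^{-\alpha}\big)=O(\theta^\alpha+\lambda_N/k).$$

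This is $o(\theta^2)$, because $\theta^2\asymp L/k$. ∎

We use Proposition S4 through a union bound. Consider at most $e^{(\sigma+o(1))kL}$ sets $F$, each with at most $(\beta+o(1))K$ pairs. Suppose that the entries are independent and stochastically dominated by $\min(J_e,B)$. Then for each $\eta>0$, except with probability $e^{-\Omega(kL)}$, all these sets satisfy

$$H(F)\le\Big(\frac\sigma b+\frac{b\beta}4+\eta\Big)kB . \tag{S5}$$

**Proposition S5.** *Let $R\ge1$, possibly depending on $N$. If $N^2\,\mathbb P(J_e>RB)\ge8k$, then $a_{\max}\ge(1-o_P(1))R$.*

*Proof.* W.h.p. at least $k$ entries exceed $t=RB$. Choose $S$ to cover $\lfloor k/2\rfloor$ of them, looking only at the positions of the entries above $t$. Given these positions, the remaining entries of $S$ are independent, with bounded variance and mean at least $-2/t$. So

$$H(S)\ge\lfloor k/2\rfloor t-k^2/t-O_P(k)=(1-o_P(1))\,RkB/2 .\qquad∎$$

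**Proof of Theorem 4(a).** Suppose that $\lambda_N$ is bounded. This forces $\alpha>2$ and $k/L\to\infty$. Proposition S3 with $q=0$ gives $a_{\max}\ge2-o_P(1)$.

For the upper bound, the moment assumption gives

$$\mathbb E\sum_e\max(J_e-B,0)=o(N^2B^{1-\alpha})=o(kB).$$

We may therefore replace each entry by $\min(J_e,B)$. Then (S5) with $\sigma=\beta=1$ and $b=2$ gives $a_{\max}\le2+o_P(1)$.

Suppose now that $\lambda_N$ is unbounded. Choose $N_i$ with $\lambda_{N_i}\ge2^i$, and write $k_i,B_i$ for the corresponding values. Put mass $8k_i/N_i^2$ at each of the points $\pm2iB_i$. These atoms contribute

$$\sum_i16(2i)^\alpha/\lambda_{N_i}<\infty$$

to the $\alpha$-th absolute moment. Discard finitely many of them, so that their total mass and second moment are below $1/2$. Put the remaining mass on two opposite points, chosen to make the variance $1$. Proposition S5 with $R=i$ gives $a_{\max}\to\infty$ along $N_i$. ∎

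**Proof of Theorem 4(b).** If $\lambda=\infty$, Proposition S5 applies for every fixed $R$. Assume that $\lambda<\infty$, and let $g(q)$ be the first term in the bracket of (4).

*Heavy and light entries.* Fix $\varepsilon\in(0,1)$, and call an entry heavy if it exceeds $\varepsilon B$. Generate $J$ from a light matrix, with entries conditioned to be at most $\varepsilon B$, by overwriting independently chosen positions with heavy values.

W.h.p. there are $O(k)$ such positions, and the overwritten light entries have total absolute value $O_P(k)$. So, uniformly in $S$,

$$H(S)=H^{\rm light}(S)+H^{\rm heavy}(S)+o_P(kB).$$

Fix $y\ge\varepsilon$. By Chebyshev's inequality, the entries above $yB$ have number and sum

$$\frac k2\big(\lambda y^{-\alpha}+o_P(1)\big)\qquad\text{and}\qquad\frac{kB}2\Big(\frac{\alpha}{\alpha-1}\lambda y^{1-\alpha}+o_P(1)\Big).$$

Hence the $\lfloor qk/2\rfloor$ largest heavy entries, or all of them if there are fewer, sum to

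$$\tfrac12\big(g(q)+O(\varepsilon)+o_P(1)\big)kB . \tag{S6}$$

By monotonicity this is uniform in $q$.

*Lower bound.* Fix $q<1$, and let $P$ be a set of $\lfloor qk\rfloor$ indices covering the entries in (S6). We can choose $P$ independently of the light matrix, so Proposition S3 applies to it. Heavy entries are positive, and therefore

$$a_{\max}\ge g(q)+2(1-q)\sqrt{1+q}-O(\varepsilon)-o_P(1).$$

*Upper bound.* The expected number of heavy entries that share an index with another one is $O(k^2/N)=o(k)$. Their expected sum is $o(kB)$. So we may assume that the heavy entries form a matching.

For a submatrix $S$, let $P$ be the set of its indices that lie on this matching, and put $q=|P|/k$. Then $H^{\rm heavy}(S)$ is at most (S6).

There are only $2^{O(k)}=e^{o(kL)}$ choices of $P$. So (S5), with $\sigma=0$ and $b$ arbitrarily small, gives $H^{\rm light}(P)\le o_P(kB)$ for all of them.

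To the other pairs of $S$, apply (S5) with $\sigma=1-q$, $\beta=1-q^2$ and $b=2/\sqrt{1+q}$, for each of the $k+1$ values of $q$. Their light sum is at most $\big((1-q)\sqrt{1+q}+o_P(1)\big)kB$.

Adding the three contributions and letting $\varepsilon\to0$ proves (4). ∎
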